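\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newcommand{\bD}{\bm{D}}\newcommand{\bE}{\bm{E}}\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}\newcommand{\bI}{\bm{I}}\newcommand{\bL}{\bm{L}}
\newcommand{\bP}{\bm{P}}\newcommand{\bR}{\bm{R}}\newcommand{\bS}{\bm{S}}
\newcommand{\bU}{\bm{U}}\newcommand{\bV}{\bm{V}}\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}\newcommand{\bY}{\bm{Y}}\newcommand{\bZ}{\bm{Z}}
\newcommand{\bDelta}{\bm{\Delta}}\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\cH}{\mathcal{H}}\newcommand{\cC}{\mathcal{C}}\newcommand{\cX}{\mathcal{X}}
\newcommand{\RR}{\mathbb{R}}\newcommand{\CC}{\mathbb{C}}\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\fro}{\mathsf{F}}\newcommand{\op}{\mathsf{op}}
\newcommand{\rank}{\operatorname{rank}}\newcommand{\re}{\operatorname{Re}}
\newcommand{\br}{\bar r}\newcommand{\pmin}{\phi_{\min}}
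\let\tilde\widetilde \let\hat\widehat
\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\begin{document}
\title{Completing Coherent and Ill-Conditioned Hankel Matrices\\ via Diagonally Scaled Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recovering a sum of $r$ complex exponentials from a few samples on a $d$-dimensional grid is commonly posed as low-rank Hankel matrix completion. Existing guarantees for uniformly random samples require the Hankel matrix to be incoherent. This rules out strong damping and tight clusters of frequencies. Scaled gradient descent removes the condition number from the convergence rate of low-rank estimation, but it leaves the incoherence requirement in place.

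We show that an adaptive diagonal preconditioner removes both. In any fixed dimension, every sampling set that has the restricted isometry property for \emph{on-grid} Fourier-sparse signals of order $O(r)$ also suffices to recover \emph{all} sums of $r$ exponentials, with arbitrary frequencies, damping factors and amplitudes. In particular, $O(r\log^2(2r)\log N)$ uniformly random samples out of $N$ suffice. Outside a boundary layer, which cannot be dispensed with, the error is at most a constant multiple of the noise level. Noiseless signals are recovered to any accuracy on the whole grid when $r$ is at most a quarter of its side length. The iteration count is polynomial in $N$, logarithmic in the accuracy, and independent of the condition number and the frequency separation. The main step is to show that a log-determinant objective, minimized jointly over the matrix and a log-concave diagonal scaling, has no spurious stationary points.
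\end{abstract}

\tableofcontents

\section{Introduction}

Signals in nuclear magnetic resonance spectroscopy, array processing and system identification are often modeled as exponential sums
\begin{align}\label{eq:model}
x^\star_k=\sum_{a=1}^r\alpha_a\,z_{a,1}^{k_1}\cdots z_{a,d}^{k_d},\qquad k\in Q:=\{1,\dots,n\}^d .
\end{align}
The amplitudes $\alpha_a$ and the poles $z_{a,1},\dots,z_{a,d}$ are unknown complex numbers. The arguments of the poles are frequencies, and their moduli are damping factors. Spectral compressed sensing asks for the $N=n^d$ values of $x^\star$, given only $m\ll N$ of them.

A standard approach arranges the signal in a multilevel Hankel matrix, which has rank at most $r$, and completes that matrix \cite{CC14}. Tong, Ma and Chi \cite{TMC21} used this problem as a test case for scaled gradient descent (\texttt{ScaledGD}). They proved that \texttt{ScaledGD} converges at a rate independent of the condition number $\kappa$ in several low-rank problems. For Hankel completion they observed the same behavior numerically, using undamped signals with frequencies on the Fourier grid. For such signals, ill-conditioning comes only from unequal amplitudes.

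In general, ill-conditioning also comes from the poles, and then it is accompanied by a large incoherence parameter $\mu$. Already for $d=1$, one rapidly decaying exponential has $\mu$ of order $n(1-|z|)$. If $r\le\sqrt n$ undamped poles merge, the column space tends to the polynomials of degree less than $r$, for which $\mu$ is of order $r$. The \texttt{ScaledGD} preconditioner acts on the $r$ columns of the factors and does not address $\mu$. No fixed row weighting controls $\mu$ either, since a sufficiently damped exponential concentrates on the first row of nonzero weight. This leads to the following question: \emph{can preconditioning remove incoherence as well as conditioning, so that arbitrary exponential sums are recovered from as few uniform samples as on-grid sparse signals?}

\subsection{Diagonal preconditioning helps}

We answer this question in every fixed dimension. Our method takes gradient steps on the rescaled matrix $\bD\bX\bD$, where $\bD=\operatorname{diag}(e^{-\phi_i/2})$ and $\phi$ is a convex function on the grid. The function $\phi$ is learned along with $\bX$. Rows that carry too much leverage or residual are weighted down, and the other rows are weighted up. We prove the following guarantees, which Table~\ref{tab} compares with earlier ones.
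\begin{itemize}
\item \emph{From on-grid to arbitrary poles.} The only assumption on the sampling set is the usual restricted isometry property (RIP) of the partial discrete Fourier matrix, of order $O(r)$. One such set works for all signals \eqref{eq:model} simultaneously.
\item \emph{Stability.} On the grid minus a boundary layer of any fixed relative width, the error is at most a constant times the noise level. The noise may be adversarial.
\item \emph{Global convergence.} The method starts from zero and reaches relative accuracy $\epsilon$ in $O(N^2\log(1/\epsilon))$ iterations, whatever the poles and amplitudes.
\end{itemize}
Each iteration uses a singular value decomposition (SVD) and a linear program of polynomial size, which we treat as exact primitives. The method is therefore more expensive than \texttt{ScaledGD}. Its gain is in sample complexity and in the class of signals covered.

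\begin{table}[t]\centering\small
\begin{tabular}{c||c|c|c}\hline
Method & measurements & signals & sample complexity\\\hline\hline
atomic norm \cite{TBSR13} & uniform samples & $d=1$, undamped, separated, random phases & $(r\log r\vee\log N)\log N$\\
EMaC \cite{CC14} & uniform samples & $\mu$-incoherent & $\mu r\log^4N$\\
projected GD \cite{CWW18} & uniform samples & $\mu$-incoherent & $\mu^2\kappa^2r^2\log N$\\
nuclear norm \cite{CQXY16} & Gaussian projections & $d=1$, arbitrary poles & $r\log^2N$\\\hline
this paper & uniform samples & any fixed $d$, arbitrary poles & $r\log^2(2r)\log N$\\\hline
\end{tabular}
\caption{Guarantees for sums of $r$ exponentials on $N$ grid points. Our guarantee covers the interior of the grid, and the whole grid when there is no noise and $r\le n/4$.}\label{tab}
\end{table}

\subsection{Related work}

For frequencies on the Fourier grid, stable recovery follows from the RIP of random partial Fourier matrices \cite{CT06,RV08,HR17,BDJR21}. Off the grid, atomic norm minimization requires frequency separation \cite{TBSR13}. The convex \cite{CC14} and nonconvex \cite{CWW18,CWW19} approaches to Hankel completion require incoherence, as does the preconditioned method of \cite{CHLY25}. Incoherence can be avoided with dense Gaussian measurements \cite{CQXY16,WCXY26}, but each such measurement involves the entire signal.

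Fourier interpolation without a frequency gap was initiated in \cite{CKPS16}. Its sample complexity was reduced to $\tilde O(r^4)$ in \cite{SSWZ23}, with further progress in \cite{Zha26,CCSW26}. That line of work concerns undamped univariate signals and lets the algorithm choose the sample locations. Ostrovskii \cite{Ost24} obtains near-minimax denoising for univariate signals with arbitrary poles when every sample is observed.

Several of our ingredients have precedents. The log-determinant surrogate for rank is due to Fazel, Hindi and Boyd \cite{FHB03}. Rescaling vectors to equalize their leverage goes back to Forster \cite{For02}, and row weighting for coherent matrix completion appears in \cite{WZZ14,CBSW15}. Discarding a few heavy rows and columns to complete the rest is an idea of \cite{KLLST23}. That argument uses entrywise independent samples, whereas here each sample reveals a whole skew-diagonal and is reused in every iteration. Our geometric lemmas are lattice versions of facts about Macbeath regions \cite{ELR70,BL88} and centered sections of convex functions \cite{Caf96}. The link between nuclear norms and Fourier $\ell_1$ norms is classical in the theory of Hankel operators \cite{Pel03}. We prove the versions we need.

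\subsection{Paper organization and notation}

Section~\ref{sec:main} presents the algorithm and its guarantees. Section~\ref{sec:sketch} derives the main theorem from four lemmas, and Section~\ref{sec:concl} concludes. The appendices contain all remaining proofs.

Matrices are boldfaced and, unless stated otherwise, indexed by $Q\times Q$. Their spectral, Frobenius and nuclear norms are $\|\cdot\|_\op$, $\|\cdot\|_\fro$ and $\|\cdot\|_*$. We write $\bZ_{>\tau}$ and $\bZ_{\le\tau}$ for the parts of the SVD of $\bZ$ with singular values above $\tau$ and at most $\tau$. For $\pi\in\RR^Q$ and $A\subseteq Q$, let $\pi(A)=\sum_{i\in A}\pi_i$. The letter $C$ denotes constants that depend only on $d$ and may change between occurrences.

\section{Diagonally Scaled Gradient Descent for Hankel Matrix Completion}\label{sec:main}

\subsection{Assumptions and error metric}

Let $\cX$ be the space of complex matrices whose $(i,j)$ entry vanishes unless $i\equiv j \pmod 2$ in every coordinate. The remaining positions are partitioned into the skew-diagonals
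\[
\Pi_k=\{(i,j)\in Q^2:i+j=2k\},\qquad k\in Q .
\]
For $x\in\CC^Q$, let $\cH x\in\cX$ be the matrix equal to $x_k$ on $\Pi_k$. Matrices in $\cX$ are block diagonal, with one block for each parity $p\in\{0,1\}^d$. The $(2i+p,2j+p)$ entry of $\cH x$ is $x_{i+j+p}$, so each block is an ordinary multilevel Hankel matrix. Hence \eqref{eq:model} implies
\begin{align}\label{eq:rank}
\rank(\cH x^\star)\le\br:=2^dr .
\end{align}
This is the only property of the signal that our main theorem uses.

The signal is observed on a list $\Omega$ of $m\le N$ grid points, possibly with repetitions. For a point $k\in\Omega$, let $\lambda_k$ be $N/m$ times its multiplicity. Set $\lambda_k=1$ for $k\notin\Omega$, so that $1\le\lambda_k\le N$ for all $k$. Define
\[
\|v\|_\Omega^2=\sum_{k\in\Omega}\lambda_k|v_k|^2,
\]
where the sum runs over distinct points. We are given $(y_k)_{k\in\Omega}$ and a tolerance $\epsilon>0$ with $\|y-x^\star\|_\Omega\le\epsilon$.

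\begin{definition}[On-grid RIP]\label{def:rip}
The list $\Omega$ obeys the RIP of order $s$ if $\frac12\|v\|_2^2\le\|v\|_\Omega^2\le\frac32\|v\|_2^2$ for every $v\in\CC^Q$ whose discrete Fourier transform on $\ZZ_n^d$ has at most $s$ nonzero coefficients.
\end{definition}

For $0<\theta<1/2$, we measure the error in the $\ell_2$ norm over the interior box
\[
Q_\theta=Q\cap[\theta n,\;n+1-\theta n]^d .
\]

\begin{remark}
Some boundary region must be excluded from any stability statement. Suppose that the corner $(1,\dots,1)$ is not sampled. The exponential $z^{k_1+\dots+k_d-d}$ equals $1$ there, while all of its samples tend to zero as $z\to0$.
\end{remark}

\subsection{Stable recovery in the interior}

\paragraph{Algorithm.}
Call $\phi\in\RR^Q$ \emph{convex} if it is the restriction of a convex function on $\RR^d$. Equivalently, there are slopes $\xi_i\in\RR^d$ with $\phi_j\ge\phi_i+\langle\xi_i,j-i\rangle$ for all $i,j\in Q$. The convex vectors thus form a polyhedral cone. Given an integer parameter $b$, set
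\begin{align}\label{eq:params}
\Gamma=b\br,\qquad\gamma=\Gamma/N,\qquad\pmin=\log\big(\epsilon\sqrt{N/\br}\big),\qquad\cC=\{\phi\text{ convex}:\phi\ge\pmin\}.
\end{align}
For $\bX\in\cX$ and $\phi\in\cC$, we use a weighted variant of the Hankel loss in \cite{TMC21}:
\begin{align}\label{eq:loss}
f(\bX,\phi)=\min_{x:\ x=y\text{ on }\Omega}\ \frac12\sum_{k\in Q}\lambda_k\sum_{(i,j)\in\Pi_k}e^{-\phi_i-\phi_j}|\bX_{ij}-x_k|^2 .
\end{align}
The minimizer $\hat x=\hat x(\bX,\phi)$ is our estimate of the signal. It equals $y$ on $\Omega$, and for $k\notin\Omega$ it is the weighted mean of $\bX$ over $\Pi_k$. Writing $\lambda_{ij}=\lambda_k$ for $(i,j)\in\Pi_k$, define
\[
\bD=\operatorname{diag}(e^{-\phi_i/2}),\qquad\bZ=\bD\bX\bD,\qquad\bW=\bD(\bX-\cH\hat x)\bD,\qquad\bG_{ij}=\lambda_{ij}\bW_{ij}.
\]
For fixed $\phi$, the loss is a convex quadratic in $\bZ\in\cX$. Its gradient is $\bG\in\cX$, which is $N$-Lipschitz. The objective we minimize is
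\begin{align}\label{eq:Phi}
\Phi(\bX,\phi)=f(\bX,\phi)+\sum_a\log\big(1+\sigma_a(\bZ)\big)+\gamma\sum_{i\in Q}(\phi_i-\pmin).
\end{align}
The second term penalizes rank, and the third rewards fitting the data at high precision.

The matrix is updated by a gradient step on $\bZ$, followed by singular value shrinkage. In the original coordinates, the gradient step is the preconditioned update $\bX-\eta\bD^{-2}(\nabla_{\bX}f)\bD^{-2}$. The shrinkage operator $\mathcal S_\eta$ sends a singular value $\varsigma$ to $0$ if $\varsigma\le\eta$. Otherwise it sends $\varsigma$ to the positive root $\sigma$ of $\sigma+\eta/(1+\sigma)=\varsigma$. It acts block by block, so it preserves $\cX$.

The preconditioner is updated using the \emph{loads}. If $\bZ=\sum_a\sigma_au_av_a^*$ is an SVD, they are
\begin{align}\label{eq:load}
\ell_i=\frac12\sum_a\frac{\sigma_a}{1+\sigma_a}\big(|u_{a,i}|^2+|v_{a,i}|^2\big)+\frac12\sum_j\lambda_{ij}\big(|\bW_{ij}|^2+|\bW_{ji}|^2\big).
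\end{align}
Thus $\ell_i$ is a regularized leverage score plus the residual energy at index $i$. The update direction solves the linear program
\begin{align}\label{eq:LP}
\operatorname{gap}(\bX,\phi)=\max\Big\{\sum_i(\ell_i-\gamma)\zeta_i:\ \|\zeta\|_\infty\le1,\ \phi+\zeta\in\cC\Big\}.
\end{align}
Algorithm~\ref{alg} alternates the two updates.

\begin{algorithm}[ht]
\caption{Diagonally scaled gradient descent}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialization}: $\eta=1/(2N)$, $\bX_0=\bm0$, and $\phi^{(0)}\equiv\pmin+\log(1+\|y\|_\Omega/\epsilon)$.
\FOR{$t=0,1,2,\dots$}
\STATE Form $\bD_t,\bZ_t,\bG_t$ from $(\bX_t,\phi^{(t)})$. Set $\bZ_t^+=\mathcal S_\eta(\bZ_t-\eta\bG_t)$ and $\bX_{t+1}=\bD_t^{-1}\bZ_t^+\bD_t^{-1}$.
\STATE Solve \eqref{eq:LP} at $(\bX_{t+1},\phi^{(t)})$, obtaining a maximizer $\zeta$ and the value $\operatorname{gap}_t$.
\STATE If $\operatorname{gap}_t>\gamma$, set $\phi^{(t+1)}=\phi^{(t)}+\zeta/(8N)$. Otherwise set $\phi^{(t+1)}=\phi^{(t)}$.
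\STATE If $\operatorname{gap}_t\le\gamma$ and $\|\bZ_t^+-\bZ_t\|_\fro\le1/(3N)$, \textbf{return} $\hat x(\bX_{t+1},\phi^{(t)})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Theoretical guarantees.}
Our main result is deterministic.

\begin{theorem}\label{thm:main}
For every $d$ there are constants $C_0,C_1$ such that the following holds. Let $0<\theta<1/2$ and $b=\lceil C_0\theta^{-4d}\rceil$. Suppose that $\Omega$ obeys the RIP of order $s=b^3\br\le N$. Then, for every $x^\star$ satisfying \eqref{eq:rank} and every $y$ with $\|y-x^\star\|_\Omega\le\epsilon$, Algorithm~\ref{alg} stops within
\[
19N^2\Big(1+\log\big(1+\|y\|_\Omega/\epsilon\big)\Big)
\]
iterations, and its output satisfies
\[
\|\hat x-x^\star\|_{\ell_2(Q_\theta)}\le C_1\theta^{-5d/2}\,\epsilon .
\]
\end{theorem}

Neither bound involves the separation, the damping, the incoherence or the condition number. Only an upper bound on $r$ is needed.

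By \cite[Theorem 1.1]{BDJR21}, a list of $m\ge c_0s\log^2(2s)\log(eN)$ independent uniform points obeys the RIP of order $s$ with probability at least $1-2e^{-c_1m/s}$, where $c_0,c_1>0$ are absolute constants. This gives the following consequence.

\begin{corollary}\label{cor}
Fix $d$ and $\theta$. Let $\Omega$ consist of $m\le N$ independent uniform points of $Q$, where
\[
m\ge C_{d,\theta}\,r\log^2(2r)\log(eN).
\]
With probability at least $1-N^{-10}$, the conclusions of Theorem~\ref{thm:main} hold simultaneously for all signals \eqref{eq:model}, all $\epsilon>0$, and all $y$ with $\|y-x^\star\|_\Omega\le\epsilon$.
\end{corollary}

Any improved bound or explicit construction for partial Fourier matrices transfers in the same way.

\subsection{Noiseless recovery on the whole grid}

\paragraph{Algorithm.}
Without noise, the tolerance can be made as small as we wish at no cost in samples. We run Algorithm~\ref{alg} with $\theta=1/4$ and a small tolerance. We then extend its output by linear prediction along each axis in turn, as specified in Appendix~\ref{app:whole}.

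\paragraph{Theoretical guarantee.}
The damping now enters the iteration count, but not the sample complexity.

\begin{theorem}\label{thm:whole}
Let $\Omega$ be as in Theorem~\ref{thm:main} with $\theta=1/4$. Let $x^\star$ have the form \eqref{eq:model}, where $r\le n/4$ and all poles have modulus in $[1/\varrho,\varrho]$ for a given $\varrho\ge1$. Suppose that $y=x^\star$ on $\Omega$. For every $\delta>0$, the procedure returns $\hat x$ with $\max_{k\in Q}|\hat x_k-x^\star_k|\le\delta$. It uses at most
\[
CN^2\Big(nr\log(1+\varrho)+\log\big(1+\|y\|_\Omega/\delta\big)\Big)
\]
iterations of Algorithm~\ref{alg}, and at most $2dN$ convex feasibility problems in $r$ complex variables.
\end{theorem}

For $d=1$, the condition $r\le n/4$ already follows from $s\le N$.

\section{Proof Sketch}\label{sec:sketch}

This section proves Theorem~\ref{thm:main} from four lemmas, whose proofs are in Appendix~\ref{app:proofs}. Throughout, we assume that $b\ge256$, that $\Omega$ obeys the RIP of order $s=b^2\Gamma\le N$, that \eqref{eq:rank} holds, and that $\|y-x^\star\|_\Omega\le\epsilon$. In particular, $\gamma\le1$. The constants $C$ do not depend on $b$.

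\subsection{Convergence to a stationary pair}

\begin{definition}
A pair $(\bX,\phi)\in\cX\times\cC$ is \emph{stationary} if the following two conditions hold.
\begin{enumerate}
\item[(S1)] There is a matrix $\bS$ with $\|\bS\|_\op\le1$ and $\|\bS+\bG\|_\fro\le1$ such that, for an SVD of $\bZ$, we have $u_a^*\bS v_a=1/(1+\sigma_a)$ whenever $\sigma_a>0$.
\item[(S2)] $\operatorname{gap}(\bX,\phi)\le\gamma$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:descent}
Algorithm~\ref{alg} stops within the number of iterations stated in Theorem~\ref{thm:main}, and the pair from which its output is formed is stationary.
\end{lemma}

It remains to show that every stationary pair yields an accurate estimate. Fix one, and set
\[
e=\hat x-x^\star,\qquad \bH=\bD(\cH e)\bD,\qquad\bE=\bZ-\bD(\cH x^\star)\bD=\bW+\bH,\qquad w_k=\sum_{(i,j)\in\Pi_k}e^{-\phi_i-\phi_j}.
\]
Taking $\zeta\equiv1$ in (S2) gives
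\begin{align}\label{eq:total}
\ell(Q)=\sum_a\frac{\sigma_a}{1+\sigma_a}+2f\le2\Gamma .
\end{align}
Since $w_k\le Ne^{-2\pmin}=\br/\epsilon^2$, the noise satisfies
\begin{align}\label{eq:noise}
\sum_{k\in\Omega}\lambda_kw_k|e_k|^2\le\br=\Gamma/b .
\end{align}

\subsection{Rescaling the error}

The main difficulty is that $\bE$ can be arbitrarily large in places that the samples do not see. We therefore introduce a second scaling, adapted to the unknown error and used only in the analysis.

Each convex vector defines a family of neighborhoods on which it is nearly affine. Fix a convex extension of $\phi$ to $\RR^d$, and let $\square=[\frac12,n+\frac12]^d$. For $c\in Q$, put
\[
q_c(h)=\phi(c+h)+\phi(c-h)-2\phi(c)\quad\text{if }c\pm h\in\square,
\]
and $q_c(h)=\infty$ otherwise. Define
\begin{align}\label{eq:macbeath}
M(c)=\{h\in\RR^d:q_c(h)\le1\},\qquad\nu(c)=|M(c)\cap\ZZ^d|,\qquad I(c)=\ZZ^d\cap\big(c+\tfrac12M(c)\big).
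\end{align}
The set $M(c)$ is a symmetric convex body, and $I(c)\subseteq Q$. For a second convex vector $\tilde\phi$, we denote the corresponding objects by $\tilde\bD,\tilde w,\tilde q,\tilde M,\tilde\nu,\tilde I$.

\begin{lemma}\label{lem:rescale}
There is a convex $\tilde\phi\ge\phi$ with the following properties. Let $\psi=\tilde\phi-\phi$, $B=\{i:\psi_i>1\}$ and $\tilde\bE=\tilde\bD(\bX-\cH x^\star)\tilde\bD$. Then
\begin{align}\label{eq:global}
|B|\le CN/b,\qquad\|\tilde\bE\|_\fro^2+\sum_{k\in Q}\tilde w_k|e_k|^2\le C\Gamma .
\end{align}
Moreover, for every $A\subseteq Q$, with $A^+=\bigcup_{k\in A}\tilde I(k)$,
\begin{align}\label{eq:local}
\sum_{k\in A}\tilde w_k|e_k|^2\le C\big(\ell(A^+)+\Gamma/b\big).
\end{align}
\end{lemma}

This is the only lemma that uses the RIP. It says that the error becomes moderate after the weights are changed substantially on only a small set. The next lemma shows that the affected region also carries little load.

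\begin{lemma}\label{lem:except}
There is a set $A\subseteq Q$ with $\ell(A^+)\le C\Gamma/b$ such that every $k\notin A$ satisfies $\psi_k\le2$ and $w_k\le C\tilde w_k$.
\end{lemma}

\subsection{No spurious stationary pairs}

Let $\bP$ be the coordinate projection onto $Q\setminus A$. Moving $\bZ$ along $-\bP\bE\bP$ corrects the error outside the exceptional rows and columns. It decreases the objective at a rate close to the total load. Stationarity therefore forces the total load to be small.

\begin{lemma}\label{lem:load}
Every stationary pair satisfies $\ell(Q)\le C\Gamma/b^{1/4}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:descent}, we only need to bound the error of a stationary pair. The direction $\zeta=-\min(1,\phi-\pmin)$ is feasible in \eqref{eq:LP}, because $\phi+\zeta=\max(\phi-1,\pmin)\in\cC$. Hence (S2) gives
\[
\gamma\,|\{i:\phi_i>\pmin+1\}|\le\ell(Q)+\gamma .
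\]
Combine this with Lemma~\ref{lem:load}, the bound on $|B|$, and $N\ge b$. The set $B'=\{i:\tilde\phi_i>\pmin+2\}$ then has size at most $CN/b^{1/4}$. If $C_0$ is large enough, this is at most $\theta^dN/4$.

For $k\in Q_\theta$, the skew-diagonal $\Pi_k$ contains at least $\theta^dN$ pairs. At most $2|B'|$ of them have an endpoint in $B'$. Therefore
\[
\tilde w_k\ge\tfrac12\theta^dNe^{-2\pmin-4}=\tfrac12e^{-4}\theta^d\,\br/\epsilon^2 .
\]
Substituting into \eqref{eq:global} gives $\|e\|_{\ell_2(Q_\theta)}^2\le Cb\,\theta^{-d}\epsilon^2$, which is the claimed bound.
\end{proof}

\section{Conclusions}\label{sec:concl}

An adaptive diagonal preconditioner reduces the recovery of arbitrary exponential sums, in any fixed dimension, to the sampling condition of on-grid compressed sensing. The same samples serve for every signal and every accuracy. Three questions are left open.
\begin{itemize}
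\item \emph{Cheaper iterations.} Combining the diagonal preconditioner with the factored updates of \texttt{ScaledGD} might avoid the full SVD and the factor $N^2$ in the iteration count.
\item \emph{Dimension and boundary.} Our constants grow rapidly with $d$. For $d\ge2$ and $r>n/4$, we prove recovery only in the interior.
\item \emph{Outliers.} The objective \eqref{eq:Phi} handles bounded noise. Sparse corruptions of arbitrary size would require a different loss.
\end{itemize}

\appendix

\section{Technical Lemmas}

\subsection{Geometry of convex weights}

In this subsection $\phi$ is any convex vector, with the notation \eqref{eq:macbeath}. For a symmetric convex body $M$ and $J\ge1$, we have
\begin{align}\label{eq:count}
|JM\cap\ZZ^d|\le(4J+1)^d\,|M\cap\ZZ^d| .
\end{align}
Indeed, the volume bound covers $JM$ by at most $(4J+1)^d$ translates of $M/2$, and differences of lattice points in one translate lie in $M$. Consequently, every fixed dilate of $M(c)$ contains between $\nu(c)/C$ and $C\nu(c)$ lattice points. We also use repeatedly that $q_c(\tau h)\le\tau q_c(h)$ for $0\le\tau\le1$.

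\begin{lemma}\label{lem:geom}
The following statements hold.
\begin{enumerate}
\item[(a)] If $k\in I(c)$, then $\frac14M(c)\subseteq M(k)\subseteq2M(c)$.
\item[(b)] For every $k\in Q$, we have $w_k\le Ce^{-2\phi_k}\nu(k)$.
\item[(c)] Every $A\subseteq Q$ has a subset $T$ such that the sets $c+\frac14M(c)$, $c\in T$, cover $A$, and each grid point lies in at most $33^d$ of the sets $I(c)$, $c\in T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Subtract a supporting affine function, so that $\phi\ge0$ and $\phi(c)=0$. Then $\phi\le1$ on $c+M(c)$. If $h\in\frac12M(c)$, then $k\pm h\in c+M(c)$. Hence $q_k(h)\le2$ and $h/2\in M(k)$.

Conversely, let $h\in M(k)$ and write $k=c+u$. Use the identity $c\pm\frac23h=\frac23(k\pm h)+\frac13(c-2u)$ and the bound $2\phi(k)\le\phi(c+2u)$ to obtain
\[
q_c(\tfrac23h)\le\tfrac23\big(1+2\phi(k)+\phi(c-2u)\big)\le\tfrac23\big(1+q_c(2u)\big)\le\tfrac43 .
\]
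Thus $h/2\in M(c)$.

(b) We have $w_k=e^{-2\phi_k}\sum_{h\in\ZZ^d}e^{-q_k(h)}$, and $\{q_k\le J\}\subseteq JM(k)$ for $J\ge1$. By \eqref{eq:count}, the sum is at most $\nu(k)\sum_{J\ge1}e^{1-J}(4J+1)^d$.

(c) Choose centers in $A$ one at a time, each outside the sets $c+\frac14M(c)$ of the earlier centers, until $A$ is covered. Fix a grid point $i$, and consider the centers $c$ with $i\in I(c)$. By (a), they lie in $i+2M(i)$ and satisfy $\frac14M(c)\supseteq\frac18M(i)$. In the norm with unit ball $M(i)$, they are therefore $\frac18$-separated points in a ball of radius $2$. There are at most $33^d$ such points.
\end{proof}

The next lemma converts optimality over convex weights into a bound on local mass.

\begin{lemma}\label{lem:mass}
For each $c\in Q$ there is a set $K(c)\subseteq Q$ with the following properties.
\begin{enumerate}
\item[(a)] If $k\in I(c)$, $h\in\ZZ^d$ and $q_k(h)\le11$, then $k+h\in K(c)$. In particular, $I(c)\subseteq K(c)$.
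\item[(b)] Let $\pi\in\RR_{\ge0}^Q$ and $\alpha>0$. Suppose that $\sum_i(\pi_i-\alpha)\zeta_i\le\alpha$ for every $\zeta\in[0,1]^Q$ such that $\phi+\zeta$ is convex. Then $\pi(K(c))\le C\alpha\nu(c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\xi\in\RR^d$, put $g_\xi(u)=\phi(u)-\phi(c)-\langle\xi,u-c\rangle$. Consider the convex function
\[
\xi\mapsto\int_\square(1-g_\xi(u))_+\,du .
\]
It is coercive because $c$ is an interior point of $\square$. It is differentiable because $g_\xi$ is convex with $g_\xi(c)=0$, so that $\{g_\xi=1\}$ is a null set. Let $g=g_\xi$ at a minimizer. The first-order condition says that $c$ is the centroid of the convex body $K_0=\{u\in\square:g(u)\le1\}$.

By Minkowski's centroid inequality, $c+h\in K_0$ implies $c-h/d\in K_0$. For such $h$ we get $q_c(h/d)\le2$, and hence $h\in2dM(c)$. Convexity also gives
\[
0=(d+1)g(c)\le g(c+h)+d\,g(c-h/d)\le g(c+h)+d .
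\]
If $c+h\in\square$ and $g(c+h)\le J$ with $J\ge1$, then $c+h/J\in K_0$. We conclude that
\begin{align}\label{eq:section}
g\ge-d\ \text{ on }\square,\qquad\{u\in\square:g(u)\le J\}\subseteq c+2dJM(c)\quad(J\ge1).
\end{align}
Define $K(c)=\{i\in Q:g(i)\le16d\}$.

(a) The functions $g$ and $\phi$ have the same second differences. By \eqref{eq:section}, $g(k)\le q_c(k-c)+d\le1+d$. Then $g(k+h)\le q_k(h)+2g(k)+d\le13+3d\le16d$.

(b) Let $\zeta=(17d-g)_+/(18d)\in[0,1]^Q$. The vector $\phi+\zeta$ is a convex combination of $\phi$ and $\max(\phi,\phi-g+17d)$. It is convex because $\phi-g$ is affine. Moreover, $\zeta\ge1/18$ on $K(c)$. By \eqref{eq:section} and \eqref{eq:count}, $\zeta$ has at most $C\nu(c)$ nonzero entries. Hence $\pi(K(c))\le18\alpha(1+C\nu(c))\le C\alpha\nu(c)$.
\end{proof}

\subsection{Sampling skew-diagonal sums}

\begin{lemma}\label{lem:fourier}
Suppose that $\Omega$ obeys the RIP of order $s$. For $\bY\in\cX$, let $\beta_k=\sum_{(i,j)\in\Pi_k}\bY_{ij}$. Then
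\[
\|\beta\|_2^2\le4\|\beta\|_\Omega^2+\frac{18N}{s}\|\bY\|_*^2 .
\]
\end{lemma}

\begin{proof}
Expand $\beta=\sum_\chi\hat\beta_\chi\chi$ in the characters of $\ZZ_n^d$. We first show that $\|\hat\beta\|_1\le\|\bY\|_*$. By taking an SVD of each block, it suffices to treat $\bY=uv^\top$, where $u,v$ are unit vectors supported on one parity class $p$. In this case
\[
|\hat\beta_\chi|=\frac1N\Big|\sum_iu_{2i+p}\overline{\chi(i)}\Big|\,\Big|\sum_jv_{2j+p}\overline{\chi(j)}\Big| .
\]
The indices in each sum are distinct modulo $n$. The Cauchy--Schwarz inequality and Parseval's identity give $\|\hat\beta\|_1\le1$.

Now sort the Fourier coefficients by decreasing modulus and split them into groups of $s$. Let $\beta=\beta^{(0)}+\beta^{(1)}+\cdots$ be the resulting decomposition. Each coefficient in a group is bounded by the mean modulus in the preceding group, so
\[
\sum_{j\ge1}\|\beta^{(j)}\|_2\le\sqrt{N/s}\,\|\hat\beta\|_1 .
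\]
The RIP gives $\|\beta^{(0)}\|_2\le\sqrt2\,\|\beta\|_\Omega+\sqrt3\sum_{j\ge1}\|\beta^{(j)}\|_2$. Hence $\|\beta\|_2\le\sqrt2\,\|\beta\|_\Omega+3\sqrt{N/s}\,\|\bY\|_*$, and squaring finishes the proof.
\end{proof}

\section{Proofs for Stable Recovery}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:descent}}

\paragraph{The matrix update.}
By von Neumann's trace inequality and a scalar minimization, $\bZ_t^+$ minimizes
\[
\bY\mapsto\sum_a\log(1+\sigma_a(\bY))+\frac1{2\eta}\|\bY-\bZ_t+\eta\bG_t\|_\fro^2 .
\]
Compare with $\bY=\bZ_t$, and use $\eta=1/(2N)$ and the $N$-smoothness of $f$. This shows that the update decreases $\Phi$ by at least $\frac N2\|\bZ_t^+-\bZ_t\|_\fro^2$.

Put $\bS=(\bZ_t-\eta\bG_t-\bZ_t^+)/\eta$. By the definition of $\mathcal S_\eta$, this matrix shares its singular vectors with $\bZ_t^+$ and satisfies $\|\bS\|_\op\le1$. Its singular value is $1/(1+\sigma)$ wherever $\bZ_t^+$ has a singular value $\sigma>0$. If $\bG_t^+$ is the gradient at $\bZ_t^+$, then
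\[
\|\bS+\bG_t^+\|_\fro\le(\eta^{-1}+N)\|\bZ_t^+-\bZ_t\|_\fro=3N\|\bZ_t^+-\bZ_t\|_\fro .
\]
The stopping rule therefore implies (S1) and (S2).

\paragraph{The preconditioner update.}
We claim that, for any $(\bX,\phi)$ and any $\zeta\in\RR^Q$,
\begin{align}\label{eq:major}
\Phi(\bX,\phi+\zeta)\le\Phi(\bX,\phi)+\sum_i\Big(\ell_i\,\frac{e^{-2\zeta_i}-1}2+\gamma\zeta_i\Big).
\end{align}
For the loss, keep the old minimizer $\hat x$ in \eqref{eq:loss} and use $e^{-\zeta_i-\zeta_j}\le\frac12(e^{-2\zeta_i}+e^{-2\zeta_j})$. This accounts for the second term of \eqref{eq:load}.

For the logarithmic term, let $\bZ=\bU\bSigma\bV^*$ be a full SVD. Put $\bL=\bU\bSigma^{1/2}$, $\bR=\bV\bSigma^{1/2}$ and $\bDelta=\operatorname{diag}(e^{-\zeta_i/2})$. Let $\bDelta\bZ\bDelta=\bU'\bSigma'\bV'^*$ be a full SVD, and set $\bL'=\bU'^*\bDelta\bL$ and $\bR'=\bV'^*\bDelta\bR$. Then $\bI+\bSigma'=[\bI,\bL'][\bI,\bR']^*$. The Cauchy--Binet formula and the Cauchy--Schwarz inequality give
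\[
\log\det(\bI+\bSigma')\le\tfrac12\log\det(\bI+\bL^*\bDelta^2\bL)+\tfrac12\log\det(\bI+\bR^*\bDelta^2\bR).
\]
By concavity of the log-determinant,
\[
\log\det(\bI+\bL^*\bDelta^2\bL)\le\log\det(\bI+\bSigma)+\sum_i(e^{-\zeta_i}-1)\sum_a\frac{\sigma_a}{1+\sigma_a}|u_{a,i}|^2,
\]
and likewise for $\bR$. Since $e^{-\zeta_i}-1\le\frac12(e^{-2\zeta_i}-1)$, the claim \eqref{eq:major} follows.

Now let $\zeta$ solve \eqref{eq:LP} with value $\operatorname{gap}_t>\gamma$, and let $\tau=1/(8N)$. The new vector $\phi+\tau\zeta$ lies in $\cC$. Since the constant vector $1$ is feasible in \eqref{eq:LP}, we have $\ell(Q)\le\gamma N+\operatorname{gap}_t\le2N\operatorname{gap}_t$. Apply \eqref{eq:major} to $\tau\zeta$, using $e^u\le1+u+u^2$ for $|u|\le1$. The change in $\Phi$ is at most
\[
-\tau\operatorname{gap}_t+2\tau^2\ell(Q)\le-\tfrac12\tau\operatorname{gap}_t\le-\frac{\gamma}{16N}.
\]

\paragraph{Counting iterations.}
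Since $\gamma\le1$, every iteration that does not stop decreases $\Phi$ by at least $\gamma/(18N)$. The initial loss is at most $\frac12Ne^{-2\phi^{(0)}}\|y\|_\Omega^2\le\br/2$. Hence
\[
\Phi(\bX_0,\phi^{(0)})\le\gamma N\Big(1+\log\big(1+\|y\|_\Omega/\epsilon\big)\Big).
\]
As $\Phi\ge0$, the bound on the number of iterations follows. \qed

\subsection{Proof of Lemma~\ref{lem:rescale}}

\paragraph{Choice of the scaling.}
Let $\tilde\phi$ minimize
\begin{align}\label{eq:obstacle}
\|\tilde\bD(\bX-\cH x^\star)\tilde\bD\|_*+b\gamma\sum_i\tilde\phi_i\qquad\text{over convex }\tilde\phi\ge\phi .
\end{align}
The feasible set is closed and convex, and the objective is continuous and coercive on it. So a minimizer exists. Take an SVD $\tilde\bE=\sum_a\tilde\sigma_a\tilde u_a\tilde v_a^*$, and put
\[
\rho_i=\frac12\sum_a\tilde\sigma_a\big(|\tilde u_{a,i}|^2+|\tilde v_{a,i}|^2\big),\qquad\text{so that}\quad\rho(Q)=\|\tilde\bE\|_* .
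\]
The inequality $\|\bL\bR^*\|_*\le\frac12(\|\bL\|_\fro^2+\|\bR\|_\fro^2)$ shows that, for every real diagonal $\bDelta$,
\begin{align}\label{eq:nucdiag}
\|\bDelta\tilde\bE\bDelta\|_*\le\sum_i\bDelta_{ii}^2\rho_i .
\end{align}
Suppose that $\tilde\phi+\zeta$ is feasible in \eqref{eq:obstacle}. Then so is $\tilde\phi+\tau\zeta$ for $0<\tau\le1$. Optimality and \eqref{eq:nucdiag} give $\sum_i\rho_i(e^{-\tau\zeta_i}-1)+b\gamma\tau\sum_i\zeta_i\ge0$. Dividing by $\tau$ and letting $\tau\to0$, we obtain
\begin{align}\label{eq:obsopt}
\sum_i(\rho_i-b\gamma)\zeta_i\le0 .
\end{align}
We use this in two ways. First, $\zeta=-\min(1,\psi)$ is admissible, because $\tilde\phi+\zeta=\max(\tilde\phi-1,\phi)$. Second, \eqref{eq:obsopt} verifies the hypothesis of Lemma~\ref{lem:mass}(b) for $\tilde\phi$, with $\pi=\rho$ and $\alpha=b\gamma$. These give
\begin{align}\label{eq:rho}
b\gamma|B|\le\|\tilde\bE\|_*,\qquad\rho(\tilde I(c))\le Cb\gamma\,\tilde\nu(c)\quad\text{for all }c\in Q .
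\end{align}

\paragraph{The error in one neighborhood.}
Fix $c$, and abbreviate $I=\tilde I(c)$ and $\nu=\tilde\nu(c)$. Define
\[
\beta_k=\sum_{(i,j)\in\Pi_k\cap I^2}\tilde\bE_{ij},\qquad R_k=\sum_{(i,j)\in\Pi_k\cap I^2}|\bW_{ij}|^2 .
\]
Each sum has at most $\nu$ terms, and it is empty unless $k\in I$. On $\Pi_k$ we have
\begin{align}\label{eq:split}
\tilde\bE_{ij}=e^{-(\psi_i+\psi_j)/2}\,\bW_{ij}+e^{-(\tilde\phi_i+\tilde\phi_j)/2}\,e_k .
\end{align}
Since $\psi\ge0$, the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:upper}
|\beta_k|^2\le2\nu\big(R_k+w_k|e_k|^2\big).
\end{align}

For a converse bound, let $k$ be a grid point in $c+\frac14\tilde M(c)$. By \eqref{eq:count}, there are at least $\nu/C$ lattice vectors $h\in\frac14\tilde M(c)$. For each of them, $(k+h,k-h)\in\Pi_k\cap I^2$, and $\tilde q_k(h)\le1$ by Lemma~\ref{lem:geom}(a). All coefficients of $e_k$ in \eqref{eq:split} are positive, so
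\[
\nu e^{-\tilde\phi_k}|e_k|\le C\big(|\beta_k|+\sqrt{\nu R_k}\big).
\]
Lemma~\ref{lem:geom}(a,b) and \eqref{eq:count} give $\tilde w_k\le Ce^{-2\tilde\phi_k}\nu$. Hence
\begin{align}\label{eq:lower}
\tilde w_k|e_k|^2\le C\big(|\beta_k|^2/\nu+R_k\big).
\end{align}

By \eqref{eq:nucdiag}, the restriction of $\tilde\bE$ to $I^2$ has nuclear norm at most $\rho(I)$. Apply Lemma~\ref{lem:fourier} to this restriction. By \eqref{eq:rho} and $s=b^2\Gamma$,
\[
\frac Ns\cdot\frac{\rho(I)^2}\nu\le\frac{Cb\Gamma}s\rho(I)=\frac{C\rho(I)}b .
\]
Combine this with \eqref{eq:upper}, \eqref{eq:lower}, $\lambda_k\ge1$ and $\sum_k\lambda_kR_k\le\ell(I)$. We obtain
\[
\sum_{k\in Q\cap(c+\frac14\tilde M(c))}\tilde w_k|e_k|^2\le C\Big(\ell(I)+\sum_{k\in\Omega\cap I}\lambda_kw_k|e_k|^2+\frac{\rho(I)}b\Big).
\]

\paragraph{Summation.}
Given $A\subseteq Q$, sum the last inequality over the centers supplied by Lemma~\ref{lem:geom}(c) for $\tilde\phi$. Their neighborhoods lie in $A^+$ and have bounded overlap. With \eqref{eq:noise}, this gives
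\begin{align}\label{eq:prelocal}
\sum_{k\in A}\tilde w_k|e_k|^2\le C\Big(\ell(A^+)+\frac{\Gamma+\|\tilde\bE\|_*}b\Big).
\end{align}
Taking $A=Q$ and using \eqref{eq:split} and \eqref{eq:total}, we get
\begin{align}\label{eq:frob}
\|\tilde\bE\|_\fro^2\le2\|\bW\|_\fro^2+2\sum_k\tilde w_k|e_k|^2\le C\big(\Gamma+\|\tilde\bE\|_*\big).
\end{align}

On the other hand, \eqref{eq:total} implies $\rank(\bZ_{>1})\le4\Gamma$ and $\|\bZ_{\le1}\|_*\le4\Gamma$. The matrix $\tilde\bE$ is obtained from $\bZ-\bD(\cH x^\star)\bD$ by multiplying on both sides by a diagonal contraction. It is therefore the sum of a matrix of rank at most $5\Gamma$ and a matrix of nuclear norm at most $4\Gamma$. By Weyl's inequality,
\[
\|\tilde\bE\|_*\le\sqrt{5\Gamma}\,\|\tilde\bE\|_\fro+4\Gamma .
\]
Together with \eqref{eq:frob}, this gives $\|\tilde\bE\|_*^2\le C\Gamma(\Gamma+\|\tilde\bE\|_*)$, and so $\|\tilde\bE\|_*\le C\Gamma$. Substituting into \eqref{eq:rho}, \eqref{eq:prelocal} and \eqref{eq:frob} proves the lemma. \qed

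\subsection{Proof of Lemma~\ref{lem:except}}

Using the neighborhoods of the original vector $\phi$, define
\[
A=\big\{k\in Q:|B\cap I(k)|\ge\tfrac14|I(k)|\big\}.
\]
For lattice vectors $h$ with $k\pm h\in Q$, we have the identity
\begin{align}\label{eq:second}
\psi_{k+h}+\psi_{k-h}-2\psi_k=\tilde q_k(h)-q_k(h).
\end{align}

\paragraph{Points outside $A$.}
Suppose that $\psi_k>2$. For each lattice vector $h\in\frac12M(k)$, \eqref{eq:second} gives $\psi_{k+h}+\psi_{k-h}>3$, so one of $k\pm h$ lies in $B$. At least half of $I(k)$ then lies in $B$, and $k\in A$. Thus $\psi\le2$ outside $A$.

If $k\notin A$, then at least half of the lattice vectors $h\in\frac12M(k)$ have both $k+h$ and $k-h$ outside $B$. Each of them contributes at least $e^{-2\phi_k-3}$ to $\tilde w_k$. By \eqref{eq:count} and Lemma~\ref{lem:geom}(b), we get $w_k\le C\tilde w_k$.

\paragraph{The load of $A^+$.}
We claim that each $i\in A^+$ can be written as $k+h$ with $k\in A$ and $q_k(h)\le11$. By definition, $i=k+h$ for some $k\in A$ and some lattice vector $h\in\frac12\tilde M(k)$. If $\psi_k\le5$, then \eqref{eq:second} and $\psi\ge0$ give $q_k(h)\le11$, as required.

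Suppose instead that $\psi_k>5$. Subtract one affine function from both $\phi$ and $\tilde\phi$, so that $\tilde\phi\ge0$ and $\tilde\phi_k=0$. Then $k+2h\in Q$ and $\phi_{k+2h}\le\tilde\phi_{k+2h}\le1$. Consequently
\[
\psi_i\ge-\phi_{k+h}\ge-\tfrac12(\phi_k+\phi_{k+2h})\ge\tfrac12(\psi_k-1)>2 .
\]
So $i$ itself lies in $A$, and the representation $i=i+0$ proves the claim.

Apply Lemma~\ref{lem:geom}(c) to $A$ and $\phi$, obtaining centers $T\subseteq A$. By the claim and Lemma~\ref{lem:mass}(a), the sets $K(c)$, $c\in T$, cover $A^+$. Condition (S2) verifies the hypothesis of Lemma~\ref{lem:mass}(b) with $\pi=\ell$ and $\alpha=\gamma$. Therefore
\[
\ell(A^+)\le C\gamma\sum_{c\in T}\nu(c)\le C\gamma\sum_{c\in T}|B\cap I(c)|\le C\gamma|B|\le C\Gamma/b .
\]
The second inequality uses \eqref{eq:count} and $T\subseteq A$. The third uses bounded overlap, and the last uses \eqref{eq:global}. \qed

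\subsection{Proof of Lemma~\ref{lem:load}}

Since $A\subseteq A^+$ and $\psi\le2$ outside $A$, Lemmas~\ref{lem:rescale} and~\ref{lem:except} give
\begin{align}\label{eq:facts}
\ell(A)+\sum_{k\in A}\tilde w_k|e_k|^2\le\frac{C\Gamma}b,\qquad\|\bP\bE\bP\|_\fro^2+\sum_{k\notin A}w_k|e_k|^2\le C\Gamma .
\end{align}
We bound the inner products of $\bP\bE\bP$ with $\bG$ and with $\bS$ from below.

\paragraph{The loss term.}
By \eqref{eq:load}, the entries with a row or column in $A$ contribute at most $2\ell(A)$ to $\sum\lambda_{ij}|\bW_{ij}|^2=2f$. Hence
\[
\langle\bG,\bP\bW\bP\rangle\ge2f-2\ell(A).
\]
Split $\langle\bG,\bP\bH\bP\rangle$ according to the skew-diagonal $\Pi_k$, and apply the Cauchy--Schwarz inequality in each of three cases.
\begin{enumerate}
\item The indices $k\in\Omega$ contribute at most $\sqrt{2f}\sqrt{\Gamma/b}$ in modulus, by \eqref{eq:noise}.
\item For $k\in A\setminus\Omega$, the squared norm of $\bP\bH\bP$ on $\Pi_k$ is at most $e^4\tilde w_k|e_k|^2$. By \eqref{eq:facts}, these indices contribute at most $C\sqrt{2f}\sqrt{\Gamma/b}$.
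\item For $k\notin A\cup\Omega$, the value $\hat x_k$ is a weighted mean, so $\bG=\bW$ is orthogonal to $\bH$ on $\Pi_k$. On this skew-diagonal, $\langle\bG,\bP\bH\bP\rangle=-\langle\bW-\bP\bW\bP,\bH\rangle$. These indices contribute at most $\sqrt{2\ell(A)}\,(\sum_{k\notin A}w_k|e_k|^2)^{1/2}$.
\end{enumerate}
Using \eqref{eq:total}, \eqref{eq:facts} and $\bE=\bW+\bH$, we conclude that
\begin{align}\label{eq:G}
\re\langle\bG,\bP\bE\bP\rangle\ge2f-C\Gamma/\sqrt b .
\end{align}

\paragraph{Few singular values are large.}
Let $\tau=b^{1/4}\ge4$, and let $r_\tau$ be the rank of $\bZ_{>\tau}$. Write the compact SVD $\bZ_{>1}=\bU_1\bSigma_1\bV_1^*$. By \eqref{eq:load},
\[
\|(\bI-\bP)\bU_1\|_\fro^2+\|(\bI-\bP)\bV_1\|_\fro^2\le4\ell(A).
\]
So $\bP\bU_1$ and $\bP\bV_1$ together have at most $8\ell(A)$ singular values below $1/\sqrt2$. Raise those singular values to $1/\sqrt2$, and call the resulting matrices $\bU_2$ and $\bV_2$. Then $\bP\bE\bP$ differs from
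\[
\bU_2\bSigma_1\bV_2^*+\bP\bZ_{\le1}\bP
\]
by a matrix of rank at most $8\ell(A)+\br$. The displayed matrix has at least $r_\tau$ singular values exceeding $\tau/2-1\ge\tau/4$. Weyl's inequality and \eqref{eq:facts} now yield
\begin{align}\label{eq:few}
r_\tau+\br\le8\ell(A)+2\br+16\|\bP\bE\bP\|_\fro^2/\tau^2\le C\Gamma/\sqrt b .
\end{align}

\paragraph{The logarithmic term.}
Write $\bP\bE\bP=\bP\bZ_{\le\tau}\bP+\bY$. The matrix $\b Y=\bP(\bZ_{>\tau}-\bD(\cH x^\star)\bD)\bP$ has rank at most $r_\tau+\br$. The triangle inequality for the sum of the top $r_\tau+\br$ singular values gives
\[
\|\bY\|_*\le\sqrt{r_\tau+\br}\,\|\bP\bE\bP\|_\fro+(r_\tau+\br)\tau\le C\Gamma/b^{1/4}.
\]
Next, factor $\bZ_{\le\tau}=\bL\bR^*$, where $\bL$ and $\bR$ have columns $\sqrt{\sigma_a}u_a$ and $\sqrt{\sigma_a}v_a$. For $\sigma\le\tau$ we have $\sigma\le2\tau\sigma/(1+\sigma)$. Hence $\|\bL\|_\fro^2$ and $\|\bR\|_\fro^2$ are at most $4\tau\Gamma$. Similarly, $\|(\bI-\bP)\bL\|_\fro^2$ and $\|(\bI-\bP)\bR\|_\fro^2$ are at most $4\tau\ell(A)$. It follows that
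\[
\|\bZ_{\le\tau}-\bP\bZ_{\le\tau}\bP\|_*\le\|(\bI-\bP)\bL\|_\fro\|\bR\|_\fro+\|\bL\|_\fro\|(\bI-\bP)\bR\|_\fro\le8\tau\sqrt{\Gamma\ell(A)}\le C\Gamma/b^{1/4}.
\]
Thus $\|\bP\bE\bP-\bZ_{\le\tau}\|_*\le C\Gamma/b^{1/4}$. By (S1), we have $\|\bS\|_\op\le1$ and
\[
\langle\bS,\bZ_{\le\tau}\rangle=\sum_{\sigma_a\le\tau}\frac{\sigma_a}{1+\sigma_a}\ge\sum_a\frac{\sigma_a}{1+\sigma_a}-r_\tau .
\]
Together with \eqref{eq:few}, this gives
\begin{align}\label{eq:S}
\re\langle\bS,\bP\bE\bP\rangle\ge\sum_a\frac{\sigma_a}{1+\sigma_a}-C\Gamma/b^{1/4}.
\end{align}

\paragraph{Combining the bounds.}
Add \eqref{eq:G} and \eqref{eq:S}, and use the identity in \eqref{eq:total}. By (S1) and \eqref{eq:facts},
\[
\ell(Q)\le\|\bS+\bG\|_\fro\|\bP\bE\bP\|_\fro+C\Gamma/b^{1/4}\le C\sqrt\Gamma+C\Gamma/b^{1/4}.
\]
Since $\Gamma\ge b$, the first term is at most $C\Gamma/\sqrt b$. This proves the lemma. \qed

\section{Proof for Noiseless Recovery}\label{app:whole}

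Put $\Lambda=(1+\varrho)^r\ge2$. Let $\mathsf T$ denote the forward shift of sequences, and let $\|P\|_1$ be the sum of the moduli of the coefficients of a polynomial $P$.

\begin{lemma}\label{lem:predict}
Let $(u_j)$ be a univariate sum of $r$ exponentials whose poles have modulus at most $\varrho$. Suppose that $|\hat u_j-u_j|\le\delta_0$ for $1\le j\le2r$. The following convex constraints on a monic polynomial $\hat P$ of degree $r$ are feasible:
\[
\|\hat P\|_1\le\Lambda,\qquad|(\hat P(\mathsf T)\hat u)_j|\le\Lambda\delta_0\quad(1\le j\le r).
\]
Take any solution, and extend $\hat u$ by requiring $(\hat P(\mathsf T)\hat u)_j=0$ for $j>r$. Then $|\hat u_j-u_j|\le\Lambda^{4n}\delta_0$ for all $1\le j\le n$.
\end{lemma}

\begin{proof}
Let $P$ be the monic polynomial whose roots are the poles of $u$. It satisfies $\|P\|_1\le\Lambda$ and $P(\mathsf T)u=0$, so it is feasible.

For a solution $\hat P$, put $v=\hat P(\mathsf T)u$. Then $|v_j|\le2\Lambda\delta_0$ for $j\le r$, and $P(\mathsf T)v=0$. Running this recurrence gives $|v_j|\le\delta_1:=2\Lambda^{n+1}\delta_0$ for $j\le n$.

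For $j>r$, the error obeys $(\hat P(\mathsf T)(\hat u-u))_j=-v_j$. Each new error is therefore at most $\delta_1$ plus $\Lambda-1$ times the largest earlier error. By induction, all errors up to index $n$ are at most $\Lambda^n\delta_1\le\Lambda^{4n}\delta_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:whole}]
Run Algorithm~\ref{alg} with $\theta=1/4$ and
\[
\epsilon=\delta\Lambda^{-4nd}/(32^dC_1).
\]
By Theorem~\ref{thm:main}, it stops within the stated number of iterations. Its entrywise error on $Q_{1/4}$ is at most $\delta\Lambda^{-4nd}$.

This box has at least $n/2\ge2r$ points along each axis. The restriction of $x^\star$ to an axis-parallel line, read in either direction, is a sum of $r$ exponentials with poles of modulus at most $\varrho$. Apply Lemma~\ref{lem:predict} at both ends of every line parallel to the first axis that meets the box. The estimate then covers the full range of the first coordinate, and the error bound has grown by a factor $\Lambda^{4n}$.

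Repeat this for the other axes, each time starting from the enlarged box. After $d$ rounds the estimate covers $Q$, with entrywise error at most $\delta$. Each round solves at most $2N$ feasibility problems.
\end{proof}

\end{document}
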